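# Beyond Kimad+: Tight Rates for Layer-Wise Budget Allocation in EF21

Claude

*Autonomous unpublished manuscript*

## Abstract

Kimad+ divides a communication budget among the layers of a model so as to minimize the current compression error. We determine, up to absolute constants, the worst-case rate of this principle for sparsified EF21 with exact gradients and constant layer-wise step sizes, on nonconvex functions with two-sided layer smoothness. Exact error minimization can be arbitrarily faster than a uniform compression ratio, and it can also be arbitrarily slower. We then prove a lower bound for every deterministic rule that selects the transmitted coordinates. A reweighting of the Kimad+ objective attains it.

## 1 Introduction

Distributed training often has more gradient entries to send than the network can carry. A worker that may send only $K$ of $d$ entries must decide which layers receive them. Kimad [1] derives this budget from the available bandwidth. Its extension Kimad+ then chooses the layer-wise compression ratios that minimize the error of the current message.

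The convergence theorem of [1] covers EF21 with layer-wise step sizes. It sees an allocation only through the smallest ratio that each layer may receive, so it cannot show any benefit from error minimization. It also leaves open how much a better allocation could achieve.

We answer both questions for sparsification with exact gradients and constant step sizes. Suppose that layer $i$ has a two-sided smoothness constant $L_i$, and let a bar denote an average over the $d$ parameters. With a common step size, the best constant in the $O(1/T)$ guarantee has order

$$
\frac dK L_{\max}\ \ \text{(uniform ratio)},\qquad
\frac dK\sqrt{L_{\max}\overline L}\ \ \text{(Kimad+)},\qquad
\frac dK\sqrt{L_{\max}}\ \overline{\sqrt L}\ \ \text{(best deterministic rule)},
$$

provided $K\le d\overline L/L_{\max}$. The best rate is attained by multiplying each residual entry by $L_i^{-1/4}$ before ranking.

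With step sizes proportional to $1/L_i$, the comparison reverses. A uniform ratio is then optimal, and Kimad+ loses an unbounded factor. Fluctuations in sharp layers can occupy the whole budget while flat layers follow stale gradients uphill.

Our contributions are the following:

- We find the tight rate of exact error minimization, and of every layer-wise reweighting of it, for all layer sizes, step-size profiles and budgets (Theorems 1 and 2).
- We prove a lower bound for all deterministic selection rules, including those with unlimited memory (Theorem 3).
- We match it with a reweighted Kimad+. A fixed allocation also matches it when the budget is at least twice the number of layers (Corollary 4).
- We give a convex example in four dimensions on which Kimad+ cycles while a uniform ratio converges, with the same budget and step sizes (Proposition 5).

## 2 Background and Related Work

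### 2.1 Gradient Compression

Top$K$ keeps the $K$ entries of largest magnitude. Dutta et al. [2] compare its layer-wise and entire-model versions. L-GreCo [3] chooses layer-wise ratios by dynamic programming, and Kimad+ adapts that approach to a fixed budget. A recent convergence analysis of adaptive layer-wise compression [4] also relies on contraction in each layer.

Sahu et al. [5] observe that being optimal in each round does not make Top$K$ optimal over a whole run, and they let the message size vary. We keep the message size fixed and compare convergence rates.

**Smoothness-aware selection.** Smoothness information has been used in unbiased sparsification [6]. In coordinate descent, the Gauss–Southwell–Lipschitz rule scales entries by $L_i^{-1/2}$ [7], and accelerated methods sample proportionally to $\sqrt{L_i}$ [8]. These are the closest relatives of our optimal rules. EF21 differs because a coordinate keeps moving when it is not selected.

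### 2.2 Error Feedback

EF21 [9] with Top$K$ has rate constant $O(Ld/K)$ on $L$-smooth functions. Later analyses exploit differences in smoothness between workers [10], or treat layer-wise geometries with contractive compressors [11].

Tight analyses are available for strongly convex problems over the class of contractive compressors [12, 13]. Huang et al. [14] prove lower bounds in which the compressor is chosen adversarially. In Theorem 3 the designer chooses the compressor, in every round. To our knowledge, no tight layer-dependent rate was known for error-minimizing allocation or for the best allocation rule.

### 2.3 Worst-Case Constructions

We prescribe a run and then fit a function to it by smooth interpolation [15, 16]. Goujaud et al. [17] construct cycles of first-order methods in this way. We also borrow two scheduling ideas: packing periodic tasks whose periods are powers of two [18], and the standard count of higher-priority work in a time window.

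## 3 Methodology

The model has $\ell$ layers of sizes $d_1,\dots,d_\ell$, with $d=\sum_i d_i$. The budget is an integer $1\le K\le d$. Fix weights $w_i>0$. As in the theorem of [1], we study

$$
x_i^{k+1}=x_i^k-\gamma w_i\hat u_i^k,\qquad
v^{k+1}=\nabla f(x^{k+1})-\hat u^k,\qquad
\hat u^{k+1}=\hat u^k+v^{k+1}_{S^{k+1}}. \tag{1}
$$

Here $v_S$ keeps the coordinates in $S$ and sets the others to zero. We start from $\hat u^0=\nabla f(x^0)$.

A **rule** chooses $S^k$ deterministically. It may use all parameters, and all iterates, gradients and function values up to round $k$.

**Assumption 1 (Two-sided layer smoothness).** The function $f$ is differentiable and bounded below. For given constants $L_i>0$ and all $x,s$,

$$
\big|f(x+s)-f(x)-\langle\nabla f(x),s\rangle\big|\le\frac12\sum_{i=1}^{\ell}L_i\|s_i\|^2. \tag{2}
$$

This implies both smoothness assumptions of [1], with global constant $L_{\max}=\max_iL_i$. All our hard instances therefore lie in the setting of that paper. Conversely, global $L$-smoothness is the case $L_i\equiv L$. For convex $f$, (2) is exactly the layer smoothness of [1].

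The guarantee of [1] has the form

$$
\frac1T\sum_{k=0}^{T-1}\sum_{i=1}^{\ell}w_i\|\nabla_if(x^k)\|^2\le\frac{R\,\Delta}{T},\qquad \Delta=f(x^0)-\inf f. \tag{3}
$$

Call $(\gamma,R)$ **valid** for a rule if (3) holds for all $T$, all $x^0$ and all $f$ satisfying Assumption 1. The **rate** $\mathcal R$ of the rule is the infimum of $R$ over valid pairs. We write $\asymp$ for equality up to absolute constants, and set

$$\lambda=\max_i w_iL_i .$$

### 3.1 Allocation Rules

A **fixed allocation** applies Top$K_i$ to layer $i$, where $1\le K_i\le d_i$. By **Kimad** we mean the uniform ratio $K_i=Kd_i/d$, and we assume these numbers are integers whenever we discuss it. For a fixed allocation, define

$$
\Gamma=\sqrt\lambda\,\max_i\frac{d_i}{K_i}\sqrt{w_iL_i}. \tag{4}
$$

Given weights $\delta_i>0$, the rule **Kimad+($\delta$)** minimizes $\sum_i\delta_i\|\hat u_i^k-\nabla_if(x^k)\|^2$ over all allocations of $K$ entries. Equivalently, it multiplies the residual of layer $i$ by $\sqrt{\delta_i}$ for ranking, and sends the $K$ highest-ranked entries. The case $\delta\equiv1$ solves the optimization problem of [1] exactly, and we call it **Kimad+**. For Kimad+($\delta$), define

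$$
\mathcal E=\min\Big\{\sum_i\frac{d_ir_i^2}{\delta_iL_i}:\ r\in[0,1]^\ell,\ \sum_id_ir_i=K\Big\},\qquad
\Gamma^2=\frac\lambda{\mathcal E}\sum_i\frac{d_iw_i}{\delta_i}. \tag{5}
$$

By Cauchy–Schwarz,

$$
\Gamma^2\le\frac{\lambda}{K^2}\Big(\sum_i\frac{d_iw_i}{\delta_i}\Big)\Big(\sum_id_i\delta_iL_i\Big), \tag{6}
$$

with equality when $K\max_i\delta_iL_i\le\sum_id_i\delta_iL_i$.

### 3.2 Kimad+: The Tight Rate

Kimad+($\delta$) may ignore a layer for arbitrarily many rounds. It still converges, because it controls the largest weighted error over all coordinates.

**Theorem 1.** *Consider a fixed allocation with $\Gamma$ from (4), or Kimad+($\delta$) with $\Gamma$ from (5). If $0<\gamma\le1/(\lambda+3\Gamma)$, then $(\gamma,2/\gamma)$ is valid.*

The proof is in Appendix C. It also covers budgets that fluctuate above the stated values, and multiple workers whose losses each satisfy (2). Our next result shows that the step-size restriction is necessary up to a constant.

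**Theorem 2.** *Consider Kimad+($\delta$), for any $d_i,L_i,w_i,\delta_i$ and $K$. If $\gamma\lambda<2$ and $\gamma\Gamma\ge2^{16}$, there is a function satisfying Assumption 1 on which $f(x^k)\to+\infty$. The run does not depend on how ties are broken.*

The proof is in Appendix D. The remaining range $\gamma\lambda\ge2$ fails for every rule, as Theorem 3 shows.

### 3.3 Optimal Allocation

**Theorem 3.** *Let $I$ be a set of layers. Consider any deterministic rule that sends at most $K$ coordinates from these layers in each round. Every valid pair $(\gamma,R)$ satisfies $\gamma\lambda<2$ and*

$$
R\ \ge\ \frac1{2\gamma}+\frac{\sqrt\lambda}{168\,K}\sum_{i\in I}d_i\sqrt{w_iL_i}.
$$

The proof, in Appendix E, uses arbitrarily long runs, so the bound is not a start-up effect. Together the three theorems determine all the rates.

**Corollary 4.**

1. *Every fixed allocation and every Kimad+($\delta$) has $\mathcal R\asymp\lambda+\Gamma$.*
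2. *The best rate of a deterministic rule with budget $K$ is*
$$
\mathcal R^\star\asymp\lambda+\frac{\sqrt\lambda}{K}\sum_{i=1}^{\ell}d_i\sqrt{w_iL_i}.
$$
3. *Kimad+($\delta$) with $\delta_i=\sqrt{w_i/L_i}$ attains this order. If $K\ge2\ell$, so does a fixed allocation.*

*Proof.* Theorem 1 gives $\mathcal R\le2\lambda+6\Gamma$, and Theorem 3 gives $\mathcal R\ge\lambda/4$. For a fixed allocation, Theorem 3 with $I=\{i\}$ and budget $K_i$, maximized over $i$, gives $\mathcal R\ge\Gamma/168$. For Kimad+($\delta$), the gradients in the proof of Theorem 2 are not square-summable. Valid pairs therefore have $\gamma\Gamma<2^{16}$, and $R\ge1/(2\gamma)\ge2^{-17}\Gamma$.

The lower bound in part 2 is Theorem 3 with all layers. Substituting $\delta_i=\sqrt{w_i/L_i}$ into (6) matches it. For the fixed allocation, take $q_i\propto d_i\sqrt{w_iL_i}$ with $\sum_iq_i=K/2$, and set $K_i=\min\{d_i,\lceil q_i\rceil\}$. Then $\sum_iK_i\le K$, and (4) gives the claim. ∎

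Under global smoothness alone, the optimal weights are $\delta_i=\sqrt{w_i}$ and need no curvature estimates. In general, computing the weights from estimates of the $L_i$ that are correct within a factor $c$ increases the bound (6) on $\Gamma$ by at most $\sqrt c$.

## 4 Evaluation

Our evaluation is analytic.

### 4.1 Comparison of Rates

Write $\overline a=\frac1d\sum_id_ia_i$.

| Rule | Common step size, $w_i=1$ | Scaled step sizes, $w_i=1/L_i$ | Global smoothness, $L_i\equiv L$ |
|---|---|---|---|
| Kimad | $L_{\max}$ | $1$ | $L\,w_{\max}$ |
| Kimad+ | $\sqrt{L_{\max}\overline L}$ | $\sqrt{\overline L\cdot\overline{L^{-1}}}$ | $L\sqrt{w_{\max}\overline w}$ |
| Best rule | $\sqrt{L_{\max}}\ \overline{\sqrt L}$ | $1$ | $L\sqrt{w_{\max}}\ \overline{\sqrt w}$ |

*Table 1: The rate has order $\lambda+(d/K)\times$ the entry. The Kimad+ row assumes $K\le d\overline L/L_{\max}$, which always holds in the last column.*

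For example, let a fraction $\epsilon\le1/2$ of the parameters have smoothness $1$, let the rest have smoothness $\epsilon^2$, and take $K\le\epsilon d$. With a common step size, the three rates have orders $1$, $\sqrt\epsilon$ and $\epsilon$, in units of $d/K$. Thus Kimad+ beats Kimad by an unbounded factor and misses the optimum by the same factor. With scaled step sizes on the same model, Kimad+ is slower than Kimad by a factor of order $1/\sqrt\epsilon$.

### 4.2 A Convex Example

The loss with scaled step sizes already occurs for convex functions in small dimension.

**Proposition 5.** *Let $m\ge7$ be an integer. Take $d_1=d_2=K=2$, $L_1=64m^2$, $L_2=1$ and $w_i=1/L_i$. For every $\gamma\in[1/m,1/7]$, the pair $(\gamma,2/\gamma)$ is valid for Kimad. For the same $\gamma$, there is a convex function satisfying Assumption 1 on which Kimad+ enters a cycle of nonstationary points.*

The proof is in Appendix F. Theorem 1 shows that Kimad+ converges here when $\gamma\le1/(26m)$, so its step-size threshold is located within a factor of $26$.

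## 5 Limitations and Future Work

Our results concern recursion (1), with exact gradients, constant step sizes and an uncompressed downlink. Theorem 3 does not cover randomized rules, rescaled or quantized messages, or other optimizers. The absolute constants are not optimized.

Theorem 2 and Proposition 5 concern exact error minimization. The experiments in [1] use a grid of ratios whose smallest value is $0.01$, and such a floor limits how long a layer can be neglected. Theorem 3 does apply to the grid version. Its tight rate, and the best rate on convex functions, remain open.

## 6 Conclusion

For sparsified EF21 under two-sided layer smoothness, the smallest error in each round does not give the best worst-case rate. Weighting the error of layer $i$ by $\sqrt{w_i/L_i}$ does. No deterministic selection rule improves on this choice by more than a constant factor.

## Appendix A. Normalization and Basic Identities

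### A.1 Change of Variables

Index coordinates by $j$. Each inherits $L_j,w_j,\delta_j$ from its layer. Replace $x_j$ by $\sqrt{L_j}\,x_j$, and divide the $j$-th entries of gradients and estimators by $\sqrt{L_j}$. All remaining proofs use these variables.

Condition (2) now says that $f$ is $1$-smooth, that is, $\nabla f$ is $1$-Lipschitz. Put

$$
\eta_j=\gamma w_jL_j,\qquad g^k=\nabla f(x^k),\qquad e^k=g^k-\hat u^k,\qquad D^k=g^k-g^{k-1},
$$

and write $\|v\|_a^2=\sum_ja_jv_j^2$. Then

$$x_j^{k+1}=x_j^k-\eta_j\hat u_j^k,\qquad v^k=e^{k-1}+D^k,$$

and (3) becomes $\sum_{k<T}\|g^k\|_\eta^2\le\gamma R\Delta$.

Fix a coordinate $*$ with the largest step size $\eta_*=\gamma\lambda$. We call it the **clock**.

### A.2 Scores

Let $\sigma_j=(\delta_jL_j)^{-1/2}$. Kimad+($\delta$) ranks coordinates by the **score** $|v_j|/\sigma_j$. By the optimality conditions, the minimizer in (5) is $r_j=\min\{1,\mu/\sigma_j^2\}$ for some $\mu>0$. With $W=\sum_j\eta_j\sigma_j^2$, we have

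$$
\sum_jr_j=K,\qquad \sum_jr_j^2\sigma_j^2=\mathcal E,\qquad \gamma^2\Gamma^2=\frac{\eta_*W}{\mathcal E}. \tag{7}
$$

### A.3 Interpolation

We use the following results of [16]; see also [15] for finite convex data. Let $(x^k,g^k,f^k)$ be a finite or infinite family. Let $\operatorname{conv}$ denote the convex envelope, and set

$$Q(x)=\inf_k\Big\{f^k+\langle g^k,x-x^k\rangle+\tfrac12\|x-x^k\|^2\Big\}.$$

**(a)** Suppose that for all $k,l$,

$$\Big|f^l-f^k-\tfrac12\langle g^k+g^l,x^l-x^k\rangle\Big|\le\tfrac14\|x^l-x^k\|^2-\tfrac14\|g^l-g^k\|^2 .$$

Then $f=\operatorname{conv}(Q+\frac12\|\cdot\|^2)-\frac12\|\cdot\|^2$ is $1$-smooth, with $f(x^k)=f^k$ and $\nabla f(x^k)=g^k$.

**(b)** Suppose that $f^l-f^k-\langle g^k,x^l-x^k\rangle\ge\frac12\|g^l-g^k\|^2$ for all $k,l$. Then $f=\operatorname{conv}Q$ is convex, is $1$-smooth, and interpolates the same data.

In both cases a constant lower bound on $Q$ is a lower bound on $f$. Hence

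$$
\inf f\ge\inf_k\big(f^k-\tfrac12\|g^k\|^2\big). \tag{8}
$$

## Appendix B. Technical Lemmas

**Lemma 1 (Largest remaining score).** *Let $g^0,g^1,\dots$ be any sequence, and let $e^0=0$. Suppose that each round sends the highest-scoring coordinates, at least $K$ of them. With $\theta_k=\max_j|e_j^k|/\sigma_j$,*

$$\mathcal E\sum_{k=0}^T\theta_k^2\le6\sum_{k=1}^T\|D^k\|^2 .$$

*Proof.* Let $U=\{j:r_j=1\}$, so $|U|\le K$. The number $r_j\sigma_j^2$ is at most $\mu$ on $U$ and equals $\mu$ elsewhere. Thus every set $S$ with $|S|\ge K$ satisfies

$$
\sum_{j\in S}r_j\sigma_j^2\ \ge\ \sum_{j\in U}\sigma_j^2+(K-|U|)\mu\ =\ \sum_{j\in U}\sigma_j^2+\mu\sum_{j\notin U}r_j\ =\ \mathcal E .
$$

Every coordinate sent in round $k$ has score at least $\theta_k$. Therefore

$$
\|e^k\|_r^2+\mathcal E\theta_k^2\ \le\ \|e^{k-1}+D^k\|_r^2\ \le\ \|e^{k-1}\|_r^2+2\sqrt{\mathcal E}\,\theta_{k-1}\|D^k\|+\|D^k\|^2 .
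$$

The second inequality uses $|e_j^{k-1}|\le\sigma_j\theta_{k-1}$, Cauchy–Schwarz, (7) and $r_j\le1$.

Put $X^2=\mathcal E\sum_{k\le T}\theta_k^2$ and $G^2=\sum_{k\le T}\|D^k\|^2$. Summing over $k$ gives $X^2\le2XG+G^2$. Hence $X\le(1+\sqrt2)G\le\sqrt6\,G$. ∎

**Lemma 2 (Realization).** *Let $(x^k,g^k)$ be a finite or infinite sequence. Suppose there are $\nu>0$ and $p_j\ge0$ such that, for all $k\ge1$ and all $j$,*

$$
x_*^k-x_*^{k-1}\ge\nu,\qquad |x_j^k-x_j^{k-1}|\le p_j,\qquad \|D^k\|^2\le\frac{\nu^2}2,\qquad \sum_jp_j|D_j^k|\le\frac{\nu^2}4 .
$$

*Define $f^0=0$ and*

$$
f^{k+1}-f^k=\tfrac12\langle g^k+g^{k+1},x^{k+1}-x^k\rangle. \tag{9}
$$

*Then some $1$-smooth function satisfying (8) interpolates $(x^k,g^k,f^k)$.*

*Proof.* Let $l=k+s$ with $s\ge1$. The expression inside the absolute value in A.3(a) equals

$$
\frac12\sum_{t=k}^{l-1}\big\langle(g^t-g^k)+(g^{t+1}-g^l),\ x^{t+1}-x^t\big\rangle .
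$$

Each first argument is a signed sum of $s-1$ increments $D$. The expression is therefore at most $s^2\nu^2/8$ in absolute value.

Also $\|x^l-x^k\|^2\ge s^2\nu^2$ and $\|g^l-g^k\|^2\le s^2\nu^2/2$. The right side of A.3(a) is thus at least $s^2\nu^2/8$. ∎

In the lower bounds we prescribe $g^k$ from the past, let the rule produce $\hat u^k$ and $x^{k+1}$, and apply Lemma 2. A deterministic rule repeats the same run on the resulting function, by induction on $k$.

## Appendix C. Proof of Theorem 1

**STEP 1: Errors.** We claim that

$$
\sum_{k<T}\|e^k\|_\eta^2\le\frac{6\gamma^2\Gamma^2}{\eta_*}\sum_{k<T}\|x^{k+1}-x^k\|^2. \tag{10}
$$

For Kimad+($\delta$), combine $\|e^k\|_\eta^2\le W\theta_k^2$ with Lemma 1, (7) and $\|D^k\|\le\|x^k-x^{k-1}\|$.

For a fixed allocation, apply Lemma 1 inside layer $i$, with $\sigma\equiv1$ and $\mathcal E=K_i^2/d_i$. This gives

$$\sum_k\|e_i^k\|^2\le6(d_i/K_i)^2\sum_k\|D_i^k\|^2 .$$

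Multiply by $\gamma w_iL_i$, sum over the layers and use (4).

**STEP 2: Descent.** As in [1, 9], smoothness and polarization give

$$
f(x^{k+1})\le f(x^k)-\tfrac12\|g^k\|_\eta^2+\tfrac12\|e^k\|_\eta^2-\frac{1-\eta_*}{2\eta_*}\|x^{k+1}-x^k\|^2 .
$$

The step-size condition implies $\eta_*+6\gamma^2\Gamma^2\le\gamma\lambda+3\gamma\Gamma\le1$. Summing and applying (10) yields $\sum_{k<T}\|g^k\|_\eta^2\le2\Delta$. ∎

Lemma 1 permits larger budgets in any round, so the theorem does too.

Suppose next that $f$ is a convex combination of local losses satisfying (2). Each worker runs the rule on its own gradient, and the server uses the same combination of their estimators. Then (10) holds for each worker, and by Jensen's inequality for the combined error. Step 2 is unchanged.

## Appendix D. Proof of Theorem 2

We choose **decoy** coordinates that fill every message, and **victim** coordinates that are never sent and move uphill. The clock supplies the displacement that allows the decoy gradients to change. By (7), the hypotheses read

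$$
\eta_*<2,\qquad \eta_*W\ge2^{32}\mathcal E. \tag{11}
$$

**STEP 1: Roles.** Call $j$ *large* if $r_j\ge1/8$, and *small* otherwise. Large coordinates contribute at most $128\mathcal E\le W/2$ to $W$. Let $K'$ be $K$ minus the number of large coordinates.

If $K'\le0$, take any $K$ large coordinates as decoys, with period $n_j=1$. They are *due* in every round. All small coordinates are victims.

If $K'\ge1$, make every large coordinate a decoy of period $1$, due in every round. The small coordinates have $\sum r_j\ge K'$. Split them greedily into two parts whose sums of $r_j$ differ by at most $1/8$. The part contributing more to $W$ becomes the victims. Remove the clock from the other part if it is there. What remains has

$$\sum r_j\ge K'/2-3/16\ge K'/4 .$$

Give each remaining coordinate the period $n_j$ that is a power of two with $4r_j\le1/n_j<8r_j$. These periods satisfy $\sum1/n_j\ge K'$.

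Now cover $K'$ copies of $\mathbb Z$, one after another, processing these coordinates in nondecreasing order of $n_j$. When $j$ is processed, the uncovered part of the current copy is a union of residue classes modulo $n_j$. Assign one class to $j$, which becomes a decoy due in those rounds. Stop once all copies are covered, which happens because $\sum1/n_j\ge K'$.

In both cases exactly $K$ decoys are due in every round, and the clock is a decoy only if it is large. Moreover,

$$
\sum_{\text{decoys}}\frac{\sigma_j^2}{n_j^2}\le64\,\mathcal E,\qquad \sum_{\text{victims}}\eta_j\sigma_j^2\ge\frac W4. \tag{12}
$$

All other coordinates are *idle*.

**STEP 2: Residuals.** Let $a_k=\min\{1,k/N\}$ for a large integer $N\ge\max_jn_j$. For a decoy, let $\phi_j(k)$ run cyclically through $1,\dots,n_j$, taking the value $n_j$ in its due rounds. For $k\ge1$, prescribe $g^k=\hat u^{k-1}+v^k$, where

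$$
v_j^k=\begin{cases}\pm\,\sigma_ja_k\,\phi_j(k)/n_j&\text{for a decoy},\\ \sigma_ja_k/2&\text{for a victim},\\ 0&\text{for an idle coordinate}.\end{cases}
$$

The sign of a decoy switches after each of its due rounds. The $K$ due decoys have score $a_k$, and every other score is strictly smaller. Hence exactly the due decoys are sent.

For a decoy, $e_j^{k-1}=\pm\sigma_ja_{k-1}(\phi_j(k)-1)/n_j$, with the sign of $v_j^k$. Since $D^k=v^k-e^{k-1}$, this gives $|D_j^k|\le2\sigma_j/n_j$. For a victim, $|D_j^k|\le\sigma_j/(2N)$. By (12) and (11), for $N$ large enough,

$$
\|D^k\|\le17\sqrt{\mathcal E}\le2^{-11}\sqrt{\eta_*W}. \tag{13}
$$

**STEP 3: Initial gradient.** Changing $g^0=\hat u^0$ translates all gradients and estimators, and leaves the residuals unchanged. Choose $g_j^0=-\sigma_j/4$ for victims and $g_j^0=0$ for idle coordinates.

The estimator of a decoy makes jumps of alternating sign and nondecreasing size, eventually equal to $\sigma_j$. Between jumps, its gradient lies between the old and new estimator values. All these values therefore lie in one interval of length $\sigma_j$. Choose $g_j^0$ so that this interval is $[-\sigma_j/2,\sigma_j/2]$.

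Finally, subtract $A>0$ from $g_*^0$, where $\eta_*A^2=W/128$.

If the clock is a decoy, it is large, so $\sigma_*^2\le64\mathcal E\le A^2$ by (11). Whatever its role, we thus have $\hat u_*^k\le-A/2$. Set

$$
\nu=\frac{\eta_*A}2,\qquad p_j=\frac{\eta_j\sigma_j}2+\eta_*A\,\mathbf 1_{j=*}.
$$

Then $\nu^2=2^{-9}\eta_*W$ and $\|p\|\le\sqrt{\eta_*W}$. Together with (13), these verify all four conditions of Lemma 2.

**STEP 4: Function values.** The gradients and estimators are eventually periodic. Coordinate $j$ contributes $-\eta_j\hat u_j^k\bar g_j^k$ to (9), where $\bar g^k=(g^k+g^{k+1})/2$. We average over a period, first without the shift by $A$.

- A decoy's gradient moves linearly between $\sigma_j/2$ and $-\sigma_j/2$ while its estimator stays constant. Its average contribution is zero.
- A victim has $\hat u_j=-\sigma_j/4$ and $g_j=\sigma_j/4$. It contributes $\eta_j\sigma_j^2/16$.
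- An idle coordinate contributes zero.

In every role, $\hat u_j+\bar g_j$ has average zero. The shift therefore changes the average by exactly $-\eta_*A^2$.

By (12), $f^k$ gains at least $W/64-W/128>0$ per round on average. Hence $f^k\to+\infty$. The gradients are bounded, so (8) shows that the interpolating function is bounded below. They are also eventually periodic and not eventually zero, so they are not square-summable. ∎

## Appendix E. Proof of Theorem 3

Suppose first that $\eta_*\ge2$. Take $f(x)=x_*^2/2$ and $x_*^0=1$. If the clock's estimator was last set at position $\xi$, then $s\ge1$ rounds later its position is $(1-s\eta_*)\xi$. So $|g_*^k|\ge1$ for all $k$ under every rule, and no pair is valid. From now on, $\eta_*<2$.

The adversary answers each transmission by moving that gradient entry to the sign opposite to the value sent.

**STEP 1: The adversary.** Let $J$ contain the coordinates of the layers in $I$, except the clock. For $j\in J$, define

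$$
b_j=\sqrt{\eta_*\eta_j},\qquad n_j=\lceil2/b_j\rceil,\qquad h_j=(\eta_jn_j)^{-1/2}.
$$

Since $b_j\le\eta_*<2$, we have $b_j/4\le1/n_j\le b_j/2$.

The clock has constant gradient $-A$, where $A>0$ and $\eta_*A^2=34K$. All other gradient entries start at zero, and those outside $J$ stay there.

After round $k\ge1$, open a **job** for every $j\in S^k\cap J$. If $k\le|J|$, also open one for the $k$-th element of $J$. A new job replaces any open job of the same coordinate. At most $2K$ jobs are opened per round.

The job's target is $-h_j$ if $\hat u_j^k>0$, and $h_j$ otherwise. One **move** shifts $g_j$ toward the target by $h_j/n_j$ and has **load** $1/n_j$. The job closes as soon as $g_j$ equals the target. Gradient entries stay on the grid $(h_j/n_j)\mathbb Z\cap[-h_j,h_j]$. A job therefore makes at most $2n_j$ moves and has total load at most $2$.

Order jobs by increasing $n_j$, then by opening time, then by coordinate. To form $g^{k+1}$ from $g^k$, scan the open jobs in this order. Move each once, stopping when the load of this transition reaches $16K$. All other entries are unchanged. Each transition has load at most $17K$.

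**STEP 2: Jobs finish on time.** We claim that a job for coordinate $j$ is open during at most $4n_j$ transitions.

The jobs are well-ordered, so consider the first one in our order that violates the claim. Say it opens after round $t$, and write $n=n_j$. In its first $4n$ transitions it moves fewer than $2n$ times, so it is skipped more than $2n$ times. Jobs preceding it then receive load more than $32nK$ in these transitions.

Those jobs satisfy the claim and have parameters at most $n$. They must therefore have opened after one of the rounds $t-4n+1,\dots,t+4n-1$. There are fewer than $16nK$ such jobs, each with total load at most $2$. This is a contradiction.

Let $Y_k$ be the sum of $1/n_j$ over the jobs open at the start of the transition from $k$ to $k+1$. By the claim, each job contributes at most $4$ to $\sum_kY_k$. Hence

$$
\sum_{k<T}Y_k\le8KT. \tag{14}
$$

**STEP 3: Realization.** Take $\nu=p_*=\eta_*A$, so that $\nu^2=34K\eta_*$. Take $p_j=\eta_jh_j$ on $J$ and $p_j=0$ on the remaining coordinates. A move of coordinate $j$ satisfies

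$$
|D_j|^2=\frac1{\eta_jn_j^3}\le\frac{\eta_*}{4n_j},\qquad p_j|D_j|=\frac1{n_j^2}\le\frac{\eta_*}{2n_j}.
$$

The load bound gives $\|D^k\|^2\le\nu^2/8$ and $\sum_jp_j|D_j^k|\le\nu^2/4$. Lemma 2 thus realizes rounds $0,\dots,T$ by a function satisfying Assumption 1.

**STEP 4: The initial gap is small.** If $j\in J$ has no open job, then $g_j^{k+1}=g_j^k$ and $g_j^k\hat u_j^k\le0$. Its contribution to (9) is nonnegative. A coordinate with an open job contributes at least $-\eta_jh_j^2=-1/n_j$. The clock contributes $-34K$.

Thus $f^k-f^{k+1}\le34K+Y_k$. By (14) and (8),

$$
\Delta\le42KT+\tfrac12\Big(A^2+\sum_{j\in J}h_j^2\Big). \tag{15}
$$

**STEP 5: The gradients are large.** For $k\ge d$, every $j\in J$ has received a job. If it has no open job, then $\eta_j(g_j^k)^2=1/n_j$. Including the clock and using (14), we obtain for $T\ge d$

$$
\sum_{k<T}\|g^k\|_\eta^2\ge26KT+(T-d)\sum_{j\in J}\frac1{n_j}. \tag{16}
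$$

Put $\Lambda=\sqrt\lambda\sum_{i\in I}d_i\sqrt{w_iL_i}$. Removing the clock loses at most $\eta_*<2$ from the sum of the $b_j$, so $\sum_{j\in J}1/n_j\ge(\gamma\Lambda-2)/4$.

For a valid pair, the left side of (16) is at most $\gamma R\Delta$. Use (15), divide by $T$ and let $T\to\infty$:

$$
\gamma R\ \ge\ \frac{26K+(\gamma\Lambda-2)/4}{42K}\ \ge\ \frac12+\frac{\gamma\Lambda}{168K}.
$$

Dividing by $\gamma$ completes the proof. ∎

## Appendix F. Proof of Proposition 5

For Kimad, $\lambda=1$ and $\Gamma=2$, so Theorem 1 applies when $\gamma\le1/7$.

For Kimad+, it suffices to treat $\gamma=1/m$. For larger $\gamma$, multiplying the function by $1/(m\gamma)$ preserves the iterates.

In normalized variables, write $x=(z,y)$ for layers 1 and 2, and put $s=1/(8m)$. Every step size is $1/m$. The scores are $|v_j|/s$ on $z$ and $|v_j|$ on $y$.

**STEP 1: The run.** Let $H$ be a convex, $\frac12$-smooth function with $H'(t)=\max\{-1,\min\{1,t/2\}\}$. Start at $y^0=(2,4)$ and $z^0=0$, and prescribe

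$$g_y^k=\big(H'(y_1^k),H'(y_2^k)\big),\qquad g_z^0=(s,s).$$

Call $4m,6m,8m,\dots$ the *turning rounds*. The first entry of $g_z$ changes sign in every round. The second changes sign in every round that is not a turning round.

By induction, the run is as follows. Each entry of $y$ moves at speed $1/m$, initially to the left. It is sent, and reverses, exactly when it reaches $-2$ moving left or $2$ moving right. This happens in the turning rounds, alternately for $y_1$ and $y_2$. An entry of $z$ is sent exactly when its gradient changes sign.

Indeed, in every round the two coordinates just described have score $2$, and the other two have smaller scores.

In particular, $\hat u_z^k=g_z^k$. Both entries alternate in sign on each block of rounds $[2mq,2m(q+1))$. Hence $|z_j^k|\le s/m$, and $z^k=0$ at multiples of $2m$. The second entry skips four sign changes between rounds $2m$ and $10m$. In both of those rounds,

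$$y=(0,2),\qquad z=0,\qquad \hat u_y=(1,1),\qquad \hat u_z=g_z=(s,s).$$

The run therefore has period $8m$ from round $2m$ onward.

**STEP 2: Convex interpolation.** For $k<2m$, we have $g_y^k=(1-k/(2m),1)$, which lies outside the square $|g_1|+|g_2|=1$. For $2m\le k<10m$, the point $g_y^k$ goes once around that square. These $10m$ points are distinct and lie in $\frac1{2m}\mathbb Z^2$. So for distinct $k,l<10m$,

$$\tfrac12\|g_y^l-g_y^k\|^2\ge\frac1{8m^2}=8s^2 .$$

Set $f^k=H(y_1^k)+H(y_2^k)$. We have $|\langle g_z^k,z^l-z^k\rangle|\le4s^2$ and $\frac12\|g_z^l-g_z^k\|^2\le4s^2$. Since $H$ is convex and $\frac12$-smooth,

$$
f^l-f^k-\langle g^k,x^l-x^k\rangle\ \ge\ \|g_y^l-g_y^k\|^2-4s^2\ \ge\ \tfrac12\|g_y^l-g_y^k\|^2+4s^2\ \ge\ \tfrac12\|g^l-g^k\|^2 .
$$

By A.3(b) and (8), a convex, $1$-smooth function that is bounded below produces this run. Its gradient never vanishes along the run, because $\|g_z^k\|=\sqrt2\,s$. ∎
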